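# The Exact Worst-Case Price of Iterative Learning under the RBF Diversity Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative learning (ITR) builds a population of diverse reinforcement learning policies one at a time. Fu et al. (2023) proved that, when diversity is a metric, ITR matches the reward of population-based training (PBT) at half the diversity threshold. Their algorithm SIPO-RBF uses a measure that is not a metric. It bounds the *overlap* of two policies, the expected Gaussian kernel between the states they visit. We determine which guarantees are possible for this measure under exact optimization.

Suppose PBT trains $M$ policies with pairwise overlap at most $\varepsilon$. If policies can be mixed, the least threshold at which ITR matches PBT in all environments, of all dimensions, is given by the free energy of the mean-field Potts model. It equals $\varepsilon^{(M-1)/(2M)}$ until a phase transition and always exceeds $1/M$. For arbitrary policy classes, the halving guarantee holds exactly when the required distance is at most twice the kernel bandwidth.

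With mixing and extra iterations, the overlap can be brought arbitrarily close to $\varepsilon+(1-\varepsilon)/M$, using $M$ *identical copies of one policy*. When $M$ is part of the input, shrinking the second term by a factor $1-M^{-1/5}$ is NP-hard. Finally, in a finite MDP with unrestricted policies and for almost every reward, open-ended ITR either becomes infeasible or converges to a single state distribution.

## 1 Introduction

A reinforcement learning (RL) task often has many good solutions that behave differently, and many applications need several of them. Population-based training (PBT) optimizes $M$ policies jointly under pairwise diversity constraints. Iterative learning (ITR) trains them in sequence, constraining each against its predecessors. ITR solves simpler problems, but an early choice can obstruct all later ones.

Fu et al. [8] bounded this loss. Their *halving theorem* [8, Thm. 4.1] says that, for any metric on policies, ITR with threshold $\delta/2$ earns at least the total reward of PBT with threshold $\delta$. They then built two algorithms on ITR. One uses the Wasserstein distance, which the theorem covers. The other, SIPO-RBF, penalizes the expected Gaussian kernel between the states of two policies. We call this quantity the *overlap*. It is linear in each policy, so every iteration is an ordinary constrained RL problem. It does not define a metric, however, and the halving theorem does not apply.

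We ask how far the theorem can be extended to this measure, and whether another kernel or another algorithm would do better. Throughout, the ITR and PBT problems are solved exactly, and the worst case is taken over environments of all state dimensions.

First, we find the exact overlap threshold that ITR needs in order to match PBT at overlap $\varepsilon$. For policy classes closed under mixing, it is

$$
\tau_M(\varepsilon)=\frac1M\max_{w\in\triangle_M}\; e^{\mathrm{Ent}(w)}\,\varepsilon^{(1-\|w\|_2^2)/2},
\tag{1}
$$

where $\triangle_M$ is the probability simplex and $\mathrm{Ent}(w)=-\sum_i w_i\log w_i$. For arbitrary policy classes, it is $\tau_2(\varepsilon)$. Both results rest on a sharp inequality for probability measures with small pairwise overlap. We also show that, with mixing, the Laplace kernel has the best threshold among all continuous radial kernels that decrease from one to zero.

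Second, we allow extra iterations and mixing. The threshold then drops to

$$
\kappa_M(\varepsilon)=\varepsilon+\frac{1-\varepsilon}{M},
\tag{2}
$$

and it is approached by a population of identical policies. Unless $\mathrm P=\mathrm{NP}$, polynomial-time algorithms cannot do appreciably better for growing $M$. For each fixed $M\ge2$, they cannot always beat the best identical population by a constant factor, even when $M$ policies with exponentially small overlap exist.

Third, we study open-ended training in finite MDPs with unrestricted policies. At any threshold for which the guarantee above applies, and for almost every reward, the state distributions found by ITR converge to a single limit.

**Table 1.** The least overlap at which the reward of PBT can always be matched.

| Procedure | Overlap | Limit as $\varepsilon\to0$ |
|---|---|---|
| PBT | $\varepsilon$ | $0$ |
| ITR, arbitrary policy class (Thm. 4.1) | $\tau_2(\varepsilon)$ | $1/2$ |
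| ITR with mixing (Thm. 4.1) | $\tau_M(\varepsilon)$ | $1/M$ |
| Unlimited ITR-type steps with mixing (Thm. 5.1, Prop. 6.1) | $\kappa_M(\varepsilon)$, as an infimum | $1/M$ |

## 2 Related Work

**Iterative Learning.** Sequential discovery of diverse policies appears in [17, 21]. The closest earlier result is the halving theorem of [8]. Its pigeonhole argument is related to farthest-point insertion [10], which also underlies recent algorithms for diverse combinatorial solutions [2, 9, 11]. These guarantees use a triangle inequality. We reuse the pigeonhole argument in Theorem 4.1(b). We know of no earlier worst-case comparison of ITR and PBT under the RBF measure.

**Diversity Measure.** Masood and Doshi-Velez [17] use maximum mean discrepancy (MMD). Hedayatian et al. [14] apply a Gaussian kernel to mean behavior descriptors. Both measures give their worst score to identical policies, whereas the overlap need not. Pratticò et al. [18] minimize the overlap of one policy with itself as an exploration objective. Our results show that the RBF population problem reduces to this kind of single-policy problem up to an additive $1/M$. The procedure in Section 5 adapts kernel herding [3] and the policy averaging of [13].

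**Gaussian Mixtures and the Potts Model.** Edelsbrunner, Fasy and Rote [5] studied sums of Gaussians centered at the vertices of a regular simplex. The maximization in (1), its dual form and its phase transition are classical in the Curie–Weiss–Potts model [4, 6]. Our contribution is to show that this quantity is extremal over all probability measures with small pairwise overlap, and that it governs ITR. The proof combines exponential tilting with Rankin's device of expanding a squared norm [19].

**Hardness.** Kiefer and Tang [16] proved that it is NP-hard to decide whether strategies in labelled MDPs can reach total variation distance exactly one. We prove gap results for the overlap, with gaps that match what identical policies achieve. Theorem 6.3 adapts the partition systems of Feige [7].

## 3 Preliminary

**Notation:** An *environment* is a finite POMDP with states in $\mathbb R^d$ and horizon $H$, together with a policy class. An episode is $s_0,a_0,\dots,s_H$, and $J(\pi)$ is the expected total reward. The occupancy $q_\pi$ is the law of $s_h$ for $h$ uniform in $\{1,\dots,H\}$. We leave out the start state, which no policy controls. Appendix A.2 shows that counting it does not change Theorem 4.1. We assume that all maxima over nonempty feasible sets are attained.

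A policy class is *closed under mixing* if its set of pairs $(J(\pi),q_\pi)$ is convex. The class of all randomized policies has this property, since a policy can draw one of several policies at the start of an episode. Deterministic policies need not have it, nor need teams without shared randomness.

**The RBF Measure:** Let $k(s,s')=\exp(-\|s-s'\|^2/2\sigma^2)$. The overlap of two probability measures is

$$
K(q,q')=\mathbb E_{s\sim q,\;s'\sim q'}\,k(s,s'),
$$

with $s$ and $s'$ independent. We write $K(\pi,\pi')=K(q_\pi,q_{\pi'})$ and identify a point with its point mass. The intrinsic return of SIPO-RBF [8, Sec. 5] is $-K$, so its diversity constraints are upper bounds on $K$. The form $K$ is an inner product on finitely supported signed measures.

To compare overlaps with distances, we use

$$
\varepsilon=\exp(-\delta^2/2\sigma^2).
\tag{3}
$$

Two points have overlap at most $\varepsilon$ exactly when they are at least $\delta$ apart. Halving $\delta$ replaces $\varepsilon$ by $\varepsilon^{1/4}$.

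**Population-Based Training (PBT):** For $M\ge2$ and $\varepsilon\in(0,1)$, PBT solves

$$
T_1=\max_{\pi_1,\dots,\pi_M}\sum_{i=1}^M J(\pi_i)\quad\text{s.t.}\quad K(\pi_i,\pi_j)\le\varepsilon\quad\forall i\ne j.
\tag{4}
$$

**Iterative Learning (ITR):** With threshold $\tau>0$, iteration $i$ solves

$$
\tilde\pi_i\in\arg\max_\pi J(\pi)\quad\text{s.t.}\quad K(\pi,\tilde\pi_j)\le\tau\quad\forall j<i.
\tag{5}
$$

Let $T_2=\sum_{i=1}^MJ(\tilde\pi_i)$. We call $\tau$ *safe* for a family of environments if, whenever (4) is feasible in one of them, every run of (5) completes $M$ iterations and has $T_2\ge T_1$.

## 4 Analysis of Iterative Learning under the RBF Measure

### 4.1 A New Obstruction: Randomized Strategies

Consider two landmarks at distance $\delta$ on a line. PBT sends one policy to each, with overlap $\varepsilon$. Now add a slightly more rewarding *decoy* action, which ITR must choose first.

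If the decoy leads to the midpoint, its overlap with each landmark is $\varepsilon^{1/4}$. This is the obstruction behind the halving theorem. If the decoy instead leads to a uniformly random landmark, its overlap with every policy is $(1+\varepsilon)/2$. This exceeds $1/2$ however far apart the landmarks are.

The first decoy is worse for nearby landmarks and the second for distant ones. The worst decoy interpolates between them.

### 4.2 Computation Framework: Which Threshold Does ITR Need?

**Theorem 4.1.** *Let $M\ge2$ and $\varepsilon\in(0,1)$.*

*(a) A threshold $\tau$ is safe for environments whose policy class is closed under mixing if and only if $\tau\ge\tau_M(\varepsilon)$.*

*(b) A threshold $\tau$ is safe for environments with arbitrary policy classes if and only if $\tau\ge\tau_2(\varepsilon)$.*

*Both lower bounds hold already for MDPs with one step and $M+1$ actions.*

The threshold has two phases. Put $\beta_2=2$, and $\beta_M=\frac{2(M-1)}{M-2}\log(M-1)$ for $M\ge3$.

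**Corollary 4.2.**

*(i) We have $\tau_M(\varepsilon)\ge\varepsilon^{(M-1)/(2M)}$, with equality if and only if $\log(1/\varepsilon)\le\beta_M$.*

*(ii) We have $\tau_M(\varepsilon)\ge\kappa_M(\varepsilon)>1/M$, and $\tau_M(\varepsilon)\to1/M$ as $\varepsilon\to0$. If $M\ge3$ and $\log(1/\varepsilon)\ge\beta_M$, then $\tau_M(\varepsilon)\le1/(M-1)$.*

*(iii) Under (3), the halved threshold $\varepsilon^{1/4}$ is safe for arbitrary policy classes if and only if $\delta\le2\sigma$. Even with mixing, it is unsafe when $\delta\ge2\sigma\sqrt{2\log M}$.*

For example, most experiments in [8] use $M=4$. The transition is then at $\varepsilon=1/27$. Below it, the least safe threshold with mixing stays between $0.25$ and $0.291$, however well separated the PBT policies are.

The following inequality takes the place of the triangle inequality.

**Lemma 4.3.** *Let $q_1,\dots,q_M$ be probability measures on $\mathbb R^d$ with $K(q_i,q_j)\le\varepsilon$ for $i\ne j$. Then every probability measure $y$ satisfies*

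$$
\frac1M\sum_{i=1}^MK(y,q_i)\le\tau_M(\varepsilon).
$$

*Conversely, there are points $v_1,\dots,v_M\in\mathbb R^M$ with $k(v_i,v_j)=\varepsilon$ for $i\ne j$, and a finitely supported $y$, such that $K(y,v_i)=\tau_M(\varepsilon)$ for all $i$ and $K(y,y)\ge\tau_M(\varepsilon)$.*

The proofs are in Appendices A.1–A.3. By the first half of the lemma, no earlier policy can exclude the uniform mixture of an optimal PBT population. The second half supplies a decoy that excludes everything. The Gaussian geometry matters here: Cauchy–Schwarz alone gives $\sqrt{\kappa_M(\varepsilon)}$, which tends to $1/\sqrt M$ as $\varepsilon\to0$.

### 4.3 Diversity Measure: Would Another Kernel Help?

The framework of [8] allows other monotone functions of the state distance. The next theorem identifies the best possible threshold for decaying kernels.

**Theorem 4.4.** *Replace $k(s,s')$ by $f(\|s-s'\|)$, where $f$ is continuous and nonincreasing, $f(0)=1$, and $f(t)\to0$ as $t\to\infty$. For policy classes closed under mixing, every safe threshold is at least*

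$$
\max\{\sqrt\varepsilon,\;\kappa_M(\varepsilon)\}.
$$

*This value is safe if $f(a+b)\ge f(a)f(b)$ for all $a,b\ge0$. In particular, it is safe for the Laplace kernel $f(t)=e^{-t/\sigma}$.*

The proof is in Appendix A.4. It also shows that, with states on a line, no threshold below $\max\{\sqrt\varepsilon,1/M\}$ is safe. By Corollary 4.2, $\tau_M(\varepsilon)$ exceeds this value by a factor of at most $1+O(\log M/M)$, uniformly in $\varepsilon$. Thus neither a different kernel nor a low state dimension helps much for large populations.

### 4.4 Practical Remark

The $1/M$ floor arises because a policy that spreads its visits has small overlap with itself. It can therefore count as different from its own copy. A simple diagnostic is to compare $K(\tilde\pi_j,\tilde\pi_j)$ with $\tau$. If the self-overlap is at most $\tau$, the constraint against $\tilde\pi_j$ does not exclude $\tilde\pi_j$.

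Squared MMD, $K(q,q)+K(q',q')-2K(q,q')$, removes this defect, and the halving theorem applies to its square root. Its constraints, however, are no longer linear in the occupancy.

## 5 Method

ITR must keep every policy it trains, including the decoy. We now allow $N$ iterations and mix the results. Let $\bar\pi_t$ be the uniform mixture of $\tilde\pi_1,\dots,\tilde\pi_t$.

1. Let $\tilde\pi_1$ maximize $J$.
2. For $t=2,\dots,N$, let $\tilde\pi_t$ maximize $J(\pi)$ subject to
$$
K(\pi,\bar\pi_{t-1})\le\tfrac12\big(\kappa_M(\varepsilon)+K(\bar\pi_{t-1},\bar\pi_{t-1})\big).
\tag{6}
$$
3. Output $M$ copies of $\bar\pi_N$.

Each iteration after the first is a SIPO-RBF problem with one constraint against the pooled archive.

**Theorem 5.1.** *Suppose the policy class is closed under mixing and (4) is feasible. Then every iteration is feasible. The output has total reward at least $T_1$ and pairwise overlap at most*

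$$
\kappa_M(\varepsilon)+\frac{1+\log N}{N}.
$$

The proof is in Appendix A.5.

**Remark:** In a fully observed tabular MDP, maximizing $J(\pi)$ subject to $K(\pi,\pi)\le\kappa_M(\varepsilon)$ is a convex program over occupancy measures. Its value is at least $T_1/M$, as the proof shows. Standard methods [12] solve it to additive error $\eta$, in both reward and overlap, in time polynomial in the input size, $H$ and $1/\eta$.

The output has no behavioral diversity at all. One would therefore expect a more careful algorithm to score much better. The next section rules this out in the worst case.

## 6 Lower Bounds

### 6.1 Comparison with Other Iterative Methods

Call a training step *undominated* if no policy has both a higher reward than the one returned and no larger overlap with each earlier policy. This includes (5) with any thresholds, and it includes (6). It also includes exact maximization of $J(\pi)-\sum_j\lambda_jK(\pi,\tilde\pi_j)$ for any multipliers $\lambda_j\ge0$.

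**Proposition 6.1.** *For all $M\ge2$ and $\varepsilon\in(0,1)$, there is a one-step MDP with unrestricted policies in which (4) is feasible and the following holds. After any number of undominated steps, any two mixtures of the returned policies have overlap exactly $\kappa_M(\varepsilon)$.*

The proof is in Appendix A.4.

### 6.2 Comparison with All Efficient Algorithms

We next give the algorithm the full MDP and allow all randomized policies. Both reductions use one step and zero rewards, so the difficulty comes from the diversity constraints alone.

**Theorem 6.2.** *Fix $\varepsilon\in(0,1)$, and fix $\sigma$ by $\varepsilon=e^{-1/\sigma^2}$. Given $M$ in unary and a one-step MDP whose states are one-hot vectors, it is NP-hard to distinguish between the following cases.*

- *Some $M$ policies have pairwise overlap $\varepsilon$.*
- *Among any $M$ policies, some pair has overlap greater than $\varepsilon+(1-M^{-1/5})\,\dfrac{1-\varepsilon}{M}$.*

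The proof is in Appendix A.6. There are $M$ main landmarks. To improve on identical policies even slightly, almost every policy must place noticeable mass on a landmark of its own. Rare side effects of these choices then encode a graph coloring.

For a fixed population size, identical policies remain hard to beat relative to their score in the given environment.

**Theorem 6.3.** *Fix $M\ge2$, $\gamma\in(0,1)$ and $\sigma=1$. Consider one-step MDPs with $n$ terminal states on the real line, given together with a policy $\pi_0$ satisfying $K(\pi_0,\pi_0)\le1/n+2^{-n}$. It is NP-hard to distinguish between the following cases.*

- *Some $M$ policies have pairwise overlap at most $2^{-n}$.*
- *Every two policies have overlap at least $(1-\gamma)/n$.*

The proof is in Appendix A.7.

### 6.3 Qualitative Analysis

One attraction of ITR is that it can keep running without a preset population size. Under the RBF measure, the policies it produces eventually become indistinguishable by their occupancies.

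**Theorem 6.4.** *Fix a threshold $\tau>0$ and the dynamics of a finite MDP, and allow all randomized policies. For Lebesgue-almost every reward function $r(s,a)$, either (5) becomes infeasible or the occupancies $q_{\tilde\pi_t}$ converge to a single limit. The second alternative holds whenever (4) is feasible and $\tau\ge\tau_M(\varepsilon)$.*

The reason is that ITR behaves like a cutting-plane method [15] for the convex constraint $K(\pi,\pi)\le\tau$. The collapse can be exact after few iterations, as in the following version of the landmark task of [8].

**Proposition 6.5.** *Consider a one-step MDP with $N>M$ landmarks, pairwise kernel value $\varepsilon$, and one action leading to each. Suppose their rewards satisfy $r_1>\dots>r_N$, and allow all randomized policies. With threshold $\kappa_M(\varepsilon)$, every ITR policy from iteration $M$ onward is uniform on the first $M$ landmarks. No iteration visits any other landmark.*

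In this environment, PBT with population size $N$ finds all $N$ landmarks at the stricter threshold $\varepsilon$. Both results are proved in Appendix A.8.

## 7 Conclusion

We determined the exact counterpart of the halving theorem for the RBF measure. For arbitrary policy classes, halving works up to twice the bandwidth and fails beyond it. Mixing improves the threshold to $\tau_M(\varepsilon)$, and extra iterations improve it to $\kappa_M(\varepsilon)$. The latter value is approached by identical policies. For growing $M$, it is asymptotically optimal among polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$.

**Limitations:** These results concern exact optimization, and the lower bounds are worst-case statements. They do not contradict the experiments in [8], where local policy optimization may favor concentrated behavior. They do not apply to the Wasserstein variant. Exact tightness of $\tau_M$ is shown in a dimension that grows with $M$. The additive gap in Theorem 6.3 is of order $1/n$.

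**Future Directions:** The exact safe threshold in a fixed dimension remains open, as does the best exponent in place of $1/5$ in Theorem 6.2. It would also be useful to know which conditions on the dynamics prevent the collapse in Theorem 6.4 from occurring early.

## A Proofs

We write $\tau_M=\tau_M(\varepsilon)$, $\kappa_M=\kappa_M(\varepsilon)$ and $\beta=\log(1/\varepsilon)$. Then (1) reads

$$
\log(M\tau_M)=\max_{w\in\triangle_M}\Phi(w),\qquad \Phi(w)=\mathrm{Ent}(w)-\frac\beta2\big(1-\|w\|^2\big).
\tag{7}
$$

### A.1 Proof of Lemma 4.3

Rescale the states so that $\sigma=1$.

**Upper bound.** By linearity in $y$ and translation invariance, we may take $y$ to be the point mass at the origin. Define

$$
a_i=\int e^{-\|s\|^2/2}\,dq_i(s)>0,\qquad d\hat q_i(s)=a_i^{-1}e^{-\|s\|^2/2}\,dq_i(s),\qquad m_i=\int s\,d\hat q_i(s).
$$

Each $\hat q_i$ is a probability measure. Its mean exists because $\|s\|e^{-\|s\|^2/2}$ is bounded. Jensen's inequality gives

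$$
\frac1{a_i}=\mathbb E_{\hat q_i}\,e^{\|s\|^2/2}\ge e^{\|m_i\|^2/2}.
$$

For $i\ne j$, we use $k(s,s')=e^{-\|s\|^2/2}e^{-\|s'\|^2/2}e^{\langle s,s'\rangle}$ and Jensen's inequality again:

$$
\varepsilon\ge K(q_i,q_j)=a_ia_j\,\mathbb E_{\hat q_i\otimes\hat q_j}\,e^{\langle s,s'\rangle}\ge a_ia_j\,e^{\langle m_i,m_j\rangle}.
$$

Together, these bounds say that for all $i$ and $j$,

$$
\langle m_i,m_j\rangle\le-\log a_i-\log a_j-\beta\,\mathbf 1[i\ne j].
$$

Let $A=\sum_ia_i$ and $w_i=a_i/A$. Since $\sum_iw_i\log a_i=\log A-\mathrm{Ent}(w)$,

$$
0\le\Big\|\sum_iw_im_i\Big\|^2\le-2\sum_iw_i\log a_i-\beta(1-\|w\|^2)=2\big(\Phi(w)-\log A\big).
$$

By (7), $A\le M\tau_M$. This is the claim, because $a_i=K(y,q_i)$.

**Attainment.** Let $v_i=\sqrt\beta\,e_i\in\mathbb R^M$, so that $k(v_i,v_j)=\varepsilon$ for $i\neq j$. Put $F(s)=\frac1M\sum_ik(s,v_i)$. The upper bound gives $F\le\tau_M$ everywhere. In particular,

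$$
\kappa_M=F(v_1)\le\tau_M.
\tag{8}
$$

Let $w$ maximize $\Phi$, and set $s^\star=\sqrt\beta\,w$. Then $\sum_iw_i\|s^\star-v_i\|^2=\beta(1-\|w\|^2)$. By concavity of the logarithm,

$$
\log\big(MF(s^\star)\big)\ge\sum_{i:\,w_i>0}w_i\log\frac{k(s^\star,v_i)}{w_i}=\Phi(w).
$$

Hence $F(s^\star)=\tau_M$.

Let $y$ be the law of $s^\star$ after a uniformly random permutation of its coordinates. By symmetry, $K(y,v_i)=F(s^\star)=\tau_M$ for every $i$. If $\bar q$ is uniform on the $v_i$, then $K(y,\bar q)=\tau_M$ and $K(\bar q,\bar q)=\kappa_M$. Cauchy–Schwarz and (8) give

$$
K(y,y)\ge\tau_M^2/\kappa_M\ge\tau_M.\qquad\blacksquare
$$

### A.2 Proof of Theorem 4.1

For the two sufficiency claims, let $\pi_1,\dots,\pi_M$ solve (4), ordered by nonincreasing reward.

**Sufficiency in (a).** Their uniform mixture $\pi^\circ$ has reward $T_1/M$. By Lemma 4.3, its overlap with every policy is at most $\tau_M$. Thus, if $\tau\ge\tau_M$, it is feasible in every iteration of (5). Each ITR policy has reward at least $T_1/M$, so $T_2\ge T_1$.

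**Necessity in (a).** Take $v_1,\dots,v_M$ and $y$ from Lemma 4.3. Build a one-step MDP with one start state and allow all randomized policies. Action $i\in[M]$ has reward $1$ and leads to $v_i$. Action $0$, the decoy, has reward $2$ and leads to a state drawn from $y$.

The actions $1,\dots,M$ are feasible for (4). ITR first chooses the decoy with probability one. Every action has overlap at least $\tau_M$ with the decoy, so by linearity every policy does. If $\tau<\tau_M$, the second iteration is infeasible.

**Sufficiency in (b).** Let $\tau\ge\tau_2$. Lemma 4.3, applied to two measures, gives

$$
K(\pi,\pi_a)+K(\pi,\pi_b)\le2\tau_2
$$

for every policy $\pi$ and all $a\ne b$. Each earlier ITR policy therefore excludes at most one PBT policy. At iteration $i\le M$, one of $\pi_1,\dots,\pi_i$ remains feasible, so $J(\tilde\pi_i)\ge J(\pi_i)$. Summing gives $T_2\ge T_1$.

**Necessity in (b).** Start with the MDP above for population size two. Add $M-2$ actions of reward $1$. They lead to remote points whose kernel values with $v_1$, $v_2$ and one another are at most $\varepsilon$. Allow only deterministic policies. Then (4) is feasible.

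Let $\tau<\tau_2$. After ITR chooses the decoy, actions $0,1,2$ are all excluded. Each remaining action can be chosen at most once, since its self-overlap is $1\ge\tau_2>\tau$. ITR therefore completes at most $M-1$ iterations. $\blacksquare$

**Remark:** The sufficiency proofs work for any weighting of the time steps. Necessity also survives if the start state is counted, as in [8]. Given $\tau<\tau_M(\varepsilon)$, use continuity to choose $\varepsilon'<\varepsilon$ with $\tau<\tau_M(\varepsilon')$. Build the example for $\varepsilon'$ and make its terminal states absorbing, with no further reward. Averaging over $H$ states, including the start state, changes each overlap by at most $2/H$. For large $H$, PBT is still feasible and ITR still fails. Part (b) is handled in the same way.

### A.3 Proof of Corollary 4.2

**(i)** The uniform vector in (1) gives $\varepsilon^{(M-1)/(2M)}$. Equality holds exactly when this vector maximizes $\mathrm{Ent}(w)+\frac\beta2\|w\|^2$.

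For $M\ge3$ and $\beta>0$, the uniform vector maximizes this function on $\triangle_M$ if and only if $\beta\le\frac{2(M-1)}{M-2}\log(M-1)$. This is [4, Thm. 3.1], which builds on [6, Thm. 2.1].

For $M=2$, write $w=(\frac{1+t}2,\frac{1-t}2)$ with $|t|\le1$. Up to a constant, the function equals

$$
\frac{\beta-2}{4}\,t^2-\sum_{j\ge2}\frac{t^{2j}}{2j(2j-1)}.
$$

It is maximized at $t=0$ if and only if $\beta\le2$.

**(ii)** The lower bound is (8). Since $\Phi(e_1)=0$, a maximizer $w$ satisfies $\frac\beta2(1-\|w\|^2)\le\mathrm{Ent}(w)\le\log M$. As $\beta\to\infty$, this forces $\|w\|\to1$ and hence $\mathrm{Ent}(w)\to0$. Thus $M\tau_M\to1$.

By (1), $\tau_M$ is nondecreasing in $\varepsilon$. For $M\ge3$ and $\beta\ge\beta_M$, part (i) gives

$$
\tau_M(\varepsilon)\le\tau_M(e^{-\beta_M})=(M-1)^{-\frac{(M-1)^2}{M(M-2)}}\le\frac1{M-1}.
$$

**(iii)** By Theorem 4.1(b) and part (i), $\varepsilon^{1/4}$ is safe for arbitrary classes exactly when $\delta^2/2\sigma^2\le2$. If $\delta^2\ge8\sigma^2\log M$, then $\varepsilon^{1/4}\le1/M<\tau_M$, so Theorem 4.1(a) gives the last claim. $\blacksquare$

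### A.4 Proofs of Theorem 4.4 and Proposition 6.1

Both examples below have one step and allow all randomized policies. Actions $1,\dots,M$ have reward $1$, and a decoy has reward $2$. It suffices to show that every policy has overlap greater than $\tau$ with the decoy.

**The bound $\sqrt\varepsilon$.** Given $\tau<\sqrt\varepsilon$, choose $t\in(\tau,\sqrt\varepsilon)$ and $L>0$ with $t^2+f(L)\le\varepsilon$. On the real line, action $i$ leads to $0$ with probability $t$ and to $iL$ otherwise. Distinct actions in $[M]$ have overlap at most $t^2+f(L)$, so (4) is feasible. The decoy leads to $0$, and every policy has overlap at least $t$ with it.

**The bound $\kappa_M$.** By continuity of $f$, there is a regular simplex with $M$ vertices and pairwise kernel value $\varepsilon$. Action $i$ leads to vertex $i$, and the decoy leads to a uniformly random vertex. Then (4) is feasible, and every policy has overlap exactly $\kappa_M$ with the decoy.

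If the $M$ points are instead placed far apart on a line, (4) is still feasible and every policy has overlap at least $1/M$ with the decoy. This proves the claim about the line in Section 4.3.

**Sufficiency.** Assume $f(a+b)\ge f(a)f(b)$. Let $q_1,\dots,q_M$ be the occupancies of an optimal PBT population. Fix a point $z$ and put $a_i=K(z,q_i)\in[0,1]$. The triangle inequality and monotonicity give

$$
f(\|s-s'\|)\ge f(\|s-z\|+\|s'-z\|)\ge f(\|s-z\|)\,f(\|s'-z\|).
$$

Taking expectations yields $a_ia_j\le\varepsilon$ for $i\ne j$.

Let $t=\max_ia_i$. If $t\le\sqrt\varepsilon$, the average of the $a_i$ is at most $\sqrt\varepsilon$. Otherwise it is at most $(t+(M-1)\varepsilon/t)/M$. This function is convex on $[\sqrt\varepsilon,1]$, with endpoint values $\sqrt\varepsilon$ and $\kappa_M$.

The uniform mixture of the PBT policies therefore has overlap at most $\max\{\sqrt\varepsilon,\kappa_M\}$ with every point, and hence with every policy. We conclude as in Theorem 4.1(a). $\blacksquare$

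**Proof of Proposition 6.1.** Use the simplex example with the Gaussian kernel. Suppose all earlier steps, if any, returned the decoy. Every policy has the same overlap $\kappa_M$ with each of them, and the decoy uniquely maximizes reward. An undominated step must therefore return the decoy again. By induction, every returned policy and every mixture of returned policies is the decoy. Its self-overlap is $\kappa_M$. $\blacksquare$

### A.5 Proof of Theorem 5.1

Let $\pi^\circ$ be the uniform mixture of an optimal PBT population. Then $J(\pi^\circ)=T_1/M$, and

$$
K(\pi^\circ,\pi^\circ)\le\frac{M+M(M-1)\varepsilon}{M^2}=\kappa_M.
$$

Since $2K(q,q')\le K(q,q)+K(q',q')$, the policy $\pi^\circ$ satisfies (6) in every iteration. Thus every iteration is feasible and $J(\tilde\pi_t)\ge T_1/M$. It follows that $MJ(\bar\pi_N)\ge T_1$.

Put $b_t=t\,K(\bar\pi_t,\bar\pi_t)$, so $b_1\le1$. For $t\ge2$, expanding the mixture and using (6) gives

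$$
\begin{aligned}
t\,b_t&=(t-1)b_{t-1}+2(t-1)K(\tilde\pi_t,\bar\pi_{t-1})+K(\tilde\pi_t,\tilde\pi_t)\\
&\le t\,b_{t-1}+(t-1)\kappa_M+1.
\end{aligned}
$$

Hence $b_t\le b_{t-1}+\kappa_M+(1-\kappa_M)/t$. Summing over $t$,

$$
K(\bar\pi_N,\bar\pi_N)=\frac{b_N}{N}\le\kappa_M+\frac{1-\kappa_M}{N}\sum_{t=1}^N\frac1t\le\kappa_M+\frac{1+\log N}{N}.\qquad\blacksquare
$$

### A.6 Proof of Theorem 6.2

Distinct one-hot states have kernel value $\varepsilon$. Viewing occupancies as probability vectors, we have

$$
K(q,q')=\varepsilon+(1-\varepsilon)\langle q,q'\rangle.
\tag{9}
$$

We reduce from 3-colorability. Let $G$ be a simple graph with $m$ vertices, none isolated. Set

$$
\eta=\frac1{576m^4},\qquad M=\eta^{-5},\qquad R=\frac Mm,\qquad \alpha=\frac{\eta}{2m}.
$$

Both $M$ and $R$ are integers bounded by a polynomial in $m$, and $\eta=M^{-1/5}$.

**Construction.** We use $R$ copies of $G$. For each copy $t$, there is a *home* $(t,v)$ for every vertex $v$. There is also a terminal state $(t,e,c)$ for every edge $e$ and color $c\in[3]$. In total there are $M$ homes.

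The actions at the single start state are the triples $(t,v,c)$. Such an action leads to the home $(t,v)$ with probability $1-\eta/4$. Otherwise it leads to $(t,e,c)$ for a uniformly random edge $e$ at $v$.

**Completeness.** Let $\chi$ be a proper coloring. The $M$ deterministic policies $(t,v,\chi(v))$ have disjoint supports. By (9), their pairwise overlap is $\varepsilon$.

**Soundness.** Suppose some $M$ policies have occupancies satisfying

$$
\langle q_i,q_j\rangle\le\frac{1-\eta}{M}\qquad\forall i\ne j.
\tag{10}
$$

By (9), it suffices to show that $G$ is then 3-colorable.

Let $p_i$ be the distribution of the pair $(t,v)$ chosen by policy $i$. Restricting the inner product to homes gives $(1-\eta/4)^2\langle p_i,p_j\rangle\le(1-\eta)/M$. Since $(1-\eta/4)^2\ge1-\eta/2$ and $1-\eta\le(1-\eta/2)^2$,

$$
\langle p_i,p_j\rangle\le\frac{1-\eta/2}{M}\qquad\forall i\ne j.
\tag{11}
$$

Call policy $i$ *light* if every entry of $p_i$ is below $\alpha$. In that case $\|p_i\|^2<\alpha$. Suppose there are $\ell\ge1$ light policies, and let $\bar p$ be the average of their vectors. It is a probability vector on $M$ homes, so

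$$
\frac1M\le\|\bar p\|^2<\frac\alpha\ell+\frac{1-\eta/2}{M}.
$$

This gives $\ell<2\alpha M/\eta=R$. So fewer than $R$ policies are light.

Let each remaining policy claim one home where its vector $p_i$ has mass at least $\alpha$. Two policies cannot claim the same home, because $\alpha^2\ge\eta^5=1/M$ would contradict (11). Fewer than $R$ homes are unclaimed. Hence, in some copy $t$, all $m$ homes are claimed, by distinct policies.

For each vertex $v$, choose a color $\chi(v)$ such that the claimant of $(t,v)$ plays $(t,v,\chi(v))$ with probability at least $\alpha/3$. Suppose an edge $e=\{u,v\}$ had $\chi(u)=\chi(v)=c$. Each of the two claimants would reach $(t,e,c)$ with probability at least

$$
\frac\alpha3\cdot\frac\eta4\cdot\frac1m=\frac{\eta^2}{24m^2}.
$$

Their inner product would be at least $\eta^4/(576m^4)=1/M$, contradicting (10). Thus $\chi$ is proper. $\blacksquare$

### A.7 Proof of Theorem 6.3

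We use the following form of Label Cover hardness, from the PCP theorem and parallel repetition [1, 20]; see [7] for regularity. For every $\gamma>0$, there are finite alphabets $A$ and $B$ for which the following problem is NP-hard. The input is a biregular bipartite graph $(U,V,E)$ with a map $\phi_{uv}:A\to B$ on each edge. Labelings $a:U\to A$ and $b:V\to B$ satisfy the edge $uv$ if $\phi_{uv}(a(u))=b(v)$. One must distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\gamma$ fraction.

**Construction.** The start state is a uniformly random $u\in U$. An action is a pair $(a,c)\in A\times[M]$. The environment draws a uniformly random neighbor $v$ of $u$. It then draws $z\in[M]^B$ uniformly subject to $z_{\phi_{uv}(a)}=c$, and moves to $(v,z)$.

There are $n=|V|M^{|B|}$ terminal states, so the construction has polynomial size. Place them at $n,2n,\dots,n^2$ on the line. Distinct terminal states have kernel value at most $e^{-n^2/2}\le2^{-n}$, and therefore

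$$
\langle q,q'\rangle\le K(q,q')\le\langle q,q'\rangle+2^{-n}.
\tag{12}
$$

Let $\pi_0$ play a fixed $a$ and a uniformly random $c$. By biregularity, its occupancy is uniform, so $K(\pi_0,\pi_0)\le1/n+2^{-n}$.

**Completeness.** Suppose the labelings $a,b$ satisfy every edge. For $c\in[M]$, let policy $c$ play $(a(u),c)$ in state $u$. Its occupancy is supported on $\{(v,z):z_{b(v)}=c\}$. These supports are disjoint, so (12) bounds the pairwise overlaps by $2^{-n}$.

**Soundness.** Suppose every labeling satisfies at most a $\gamma$ fraction of the edges. Take any two policies $\pi,\pi'$.

Under $\pi$, let $p_v(b,c)$ be the probability, conditional on $v$, that $\phi_{uv}(a)=b$ and the second component of the action is $c$. Put $p_v(b)=\sum_cp_v(b,c)$, and define $p'_v$ from $\pi'$ in the same way. Then

$$
n\,q_\pi(v,z)=\sum_{b\in B}M\,p_v(b,z_b).
$$

For uniform $z$, the coordinates are independent and $\mathbb E_z[Mp_v(b,z_b)]=p_v(b)$. Expand the product of the two sums and drop the nonnegative terms with $b=b'$. With $v$ uniform, this gives

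$$
n\langle q_\pi,q_{\pi'}\rangle\ge\mathbb E_v\sum_{b\ne b'}p_v(b)p'_v(b')=1-\mathbb E_v\sum_bp_v(b)p'_v(b).
$$

Label each $u$ by the first component of an action drawn from $\pi(\cdot\mid u)$. Independently, label each $v$ by a draw from the marginal $p'_v(\cdot)$ on $B$. The last expectation is the expected fraction of satisfied edges, so it is at most $\gamma$. By (12), $K(\pi,\pi')\ge(1-\gamma)/n$. $\blacksquare$

### A.8 Proofs of Theorem 6.4 and Proposition 6.5

**Proof of Theorem 6.4.** Let $Q$ be the polytope of state–action occupancies

$$
x(s,a)=\frac1H\sum_{h=0}^{H-1}\Pr(s_h=s,\,a_h=a).
$$

Both $J=H\langle r,x\rangle$ and the state occupancy are linear in $x$. Write $K(x,x')$ for the overlap of the corresponding state occupancies, and $\|x\|_K=\sqrt{K(x,x)}$.

We first remove ties. Let $\mathcal C_1=\{Q\}$. Let $\mathcal C_{t+1}$ consist of the polytopes $C\cap\{x:K(x,v)\le\tau\}$, where $C\in\mathcal C_t$ and $v$ is a vertex of $C$. Each family is finite and does not depend on $r$. Outside a countable union of hyperplanes, the reward $r$ has a unique maximizer, necessarily a vertex, on every nonempty polytope in these families. Fix such an $r$.

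Suppose ITR never becomes infeasible. Its $t$-th occupancy $x_t$ is then the unique maximizer of $J$ on

$$
C_t=\{x\in Q:K(x,x_j)\le\tau\ \ \forall j<t\}.
$$

If $\|x_t\|_K^2\le\tau$ for some $t$, then $x_t$ stays feasible and the sequence is constant from that point on. So assume $\|x_t\|_K^2>\tau$ for all $t$.

Let $x$ be the limit of a subsequence $x_{t_i}$. Passing to the limit in $K(x_{t_{i+1}},x_{t_i})\le\tau$ gives $\|x\|_K^2\le\tau$, and hence $\|x\|_K^2=\tau$. By compactness, $\|x_t\|_K\to\sqrt\tau$. The point $x$ lies in $C_\infty=\bigcap_tC_t$. It maximizes $J$ there, because $J(x_t)\ge\max_{C_\infty}J$ for every $t$.

Suppose two subsequential limits had different state occupancies. Their midpoint $z$ also maximizes $J$ on $C_\infty$. Since $K$ is an inner product on signed measures over the states, strict convexity gives $\|z\|_K<\sqrt\tau$.

Choose $\rho$ with $\|z\|_K<\rho<\sqrt\tau$, and then $t_0$ with $\rho\|x_t\|_K\le\tau$ for all $t\ge t_0$. By Cauchy–Schwarz, every $u\in C_{t_0}$ with $\|u\|_K<\rho$ belongs to $C_\infty$. Thus $z$ is a local maximizer of the linear function $J$ on the convex set $C_{t_0}$, and therefore a global one. Uniqueness gives $z=x_{t_0}$, contradicting $\|x_{t_0}\|_K^2>\tau$.

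All subsequential limits therefore have the same state occupancy, which proves convergence. Finally, suppose (4) is feasible and $\tau\ge\tau_M$. By Lemma 4.3, the uniform mixture of a feasible population lies in every $C_t$, so ITR never becomes infeasible. $\blacksquare$

**Proof of Proposition 6.5.** Identify a policy with its distribution $p$ over the landmarks. Formula (9) applies, so the constraint $K(p,p')\le\kappa_M$ is $\langle p,p'\rangle\le1/M$. We show by induction that, for $t\le M$, iteration $t$ has the unique solution

$$
p_t=\Big(\underbrace{\tfrac1M,\dots,\tfrac1M}_{t-1},\;\tfrac{M-t+1}{M},\;0,\dots,0\Big).
$$

Let $p$ be feasible at iteration $t$, and put $P_j=\sum_{i\le j}p(i)$ with $P_0=0$. For $j<t$, the constraint against $p_j$ reads

$$
(M-j+1)P_j\le1+(M-j)P_{j-1}.
$$

Induction on $j$ gives $P_j\le j/M$ for all $j<t$. For $j\ge t$, we have $P_j\le1$. The vector $p_t$ is feasible and attains all these bounds at once. Since

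$$
J(p)=r_N+\sum_{j<N}(r_j-r_{j+1})P_j
$$

has strictly positive coefficients, $p_t$ is the unique maximizer.

The vector $p_M$ is uniform on the first $M$ landmarks and satisfies $\langle p_M,p_M\rangle=1/M$. It therefore remains feasible, and uniquely optimal, in every later iteration. $\blacksquare$
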